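\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Arbitrarily Varying Wiretap Channel with State Information:\\
the Secrecy Capacity Cannot Be Computed\\ up to Any Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that no algorithm approximates the secrecy capacity of the
classical-quantum arbitrarily varying wiretap channel with non-causal state
information at the transmitter within any constant factor, even if a constant
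additive error is allowed as well. Encoders may be stochastic, and the alphabets
are part of the input. The result holds already for classical outputs with
rational transition probabilities, although for these channels one can decide
whether the capacity is positive. It also holds when the states are independent
and uniformly distributed.
\end{abstract}

\section{Introduction}

In the arbitrarily varying channel of Blackwell, Breiman, and Thomasian
\cite{BBT}, a jammer selects a state for every transmitted letter. In the
wiretap channel of Wyner \cite{Wyn}, the message has to be concealed from a
second receiver. Csisz\'ar and K\"orner \cite{CK} gave a single-letter formula
for its capacity. For channels with both adversaries, Wiese, N\"otzel, and
Boche \cite{WNB} found a multi-letter formula under common randomness.

The wiretap channel with quantum outputs was treated by Devetak \cite{Dev} and
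by Cai, Winter, and Yeung \cite{CWY}. Blinovsky and Cai \cite{BC} added the
jammer and stated lower bounds on the secrecy capacity in two scenarios, without
and with channel state information (CSI) at the transmitter. For the scenario
without CSI, Boche, Cai, Deppe, and N\"otzel \cite{BCDN1,BCDN2} later obtained
multi-letter capacity formulas.

This paper is about the scenario with CSI: the transmitter knows the whole state
sequence in advance and the receiver does not. For classical outputs and no
wiretapper, the capacity has a single-letter formula. It is due to Gelfand and
Pinsker \cite{GP} for independent, identically distributed states, and to
Ahlswede \cite{Ahl} for arbitrarily varying states. With a wiretapper and random
states, lower bounds were given by Chen and Vinck \cite{CV}, by Goldfeld, Cuff,
and Permuter \cite{GCP}, and by Bunin et al.\ \cite{Bun}. They are tight for
some classes of channels.

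One would like to replace the bound of \cite{BC} by a formula which can be
evaluated, or at least by a bound of the right order of magnitude. We show that
neither exists. For every $\kappa$ it is undecidable whether the capacity of a
given channel is at most a given number $R_0\geq1$ or at least $\kappa R_0$.
Consequently every computable lower or upper bound is wrong by an unbounded
factor. Our channels have classical outputs, their alphabets are finite but not
bounded in size, and stochastic encoders are allowed.

Elkouss and P\'erez-Garc\'ia \cite{EPG} proved that capacities of channels with
memory can be uncomputable. The work closest to ours is that of Xiao \cite{Xiao},
who showed that the quantum capacity of a memoryless quantum channel cannot be
computed within an additive error of one qubit. As in \cite{Xiao}, we start from
the subgroup tests of Bowen, Chapman, Lubotzky, and Vidick \cite{BCLV,BCV}, we
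let channel uses stand for the points on which permutations act, and we let an
input letter describe a coloured neighbourhood of a point. In \cite{Xiao} the
permutations are recovered from the near-optimality of an input, with the help of
non-commuting signals. A gap by an arbitrary factor needs another mechanism,
because the converse must also exclude codes which reach only a tiny fraction of
the target rate.

Our mechanism is the following. The receiver's signals are covered by pads. A pad
depends on the input letter and on a long key, half of which is chosen by the
jammer. The receiver sees only a sparse random sample of the padded signals. A
transmitter with CSI can give two channel uses the same key, and if the two
letters fit together, their pads cancel. The main step (Lemma \ref{main}) shows
that no code has an essentially different way to remove a pad from a signal which
the wiretapper does not already know. The wiretapper is then made just strong
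enough that cancellation pays only if it succeeds on a whole neighbourhood which
passes the test.

Three standard ideas are used. A random function serves as a randomness extractor
(cf.\ \cite{NZ}). Secrets are split into values of a polynomial \cite{Sha}.
Finally, a rare event whose probability grows slowly with the sampling density is
governed by few coordinates (cf.\ \cite{DF,KLLM}). We prove the versions that we
need.

\section{Definitions}

Let $\mathcal X$ and $\Theta$ be finite sets of input letters and of states. A
classical-quantum arbitrarily varying wiretap channel is a family
$\cW=\{(\rho_{x,t},\sigma_{x,t}):x\in\mathcal X,t\in\Theta\}$ of pairs of density
operators on finite-dimensional spaces. On input $x^n$ and state sequence $t^n$,
the receiver obtains $\rho_{x^n,t^n}=\bigotimes_v\rho_{x_v,t_v}$ and the
wiretapper obtains $\sigma_{x^n,t^n}=\bigotimes_v\sigma_{x_v,t_v}$. We call $\cW$
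\emph{classical} if all these operators are diagonal, and \emph{rational} if their
entries are rational.

A code with CSI consists of a stochastic encoder $e(x^n|j,t^n)$,
$j\in\{1,\dots,J_n\}$, and of a measurement $\{D_j\}$ which does not depend on
$t^n$. (The definitions in \cite{BC} are written with one codeword per message,
but the construction there averages over many. We allow such randomization.) Let
$\rho_{j,t^n}$ and $\sigma_{j,t^n}$ be the outputs averaged over $e(\cdot|j,t^n)$.
A rate $R$ is achievable if for all $\epsilon,\delta,\zeta>0$ and all large $n$
there is a code with $\frac1n\log J_n>R-\delta$ and
\[
\max_{t^n}\Big(1-\frac1{J_n}\sum_j\mathrm{tr}(\rho_{j,t^n}D_j)\Big)<\epsilon,
\qquad
\max_{t^n}\frac1n\chi\big(M,\{\sigma_{j,t^n}\}_j\big)<\zeta .
\]
Here $M$ is the uniformly distributed message and $\chi$ is the Holevo quantity.
The supremum of the achievable rates is $C_{CSI}(\cW)$. We speak of \emph{strong
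secrecy} if the factor $\frac1n$ in the last condition is omitted. \emph{Common
randomness} is a random variable, independent of message and states, which is
known to the transmitter, the receiver, and the wiretapper. Error and leakage are
then averaged over it.

Logarithms are to base $2$, all random variables are finite, and
$[k]=\{1,\dots,k\}$. We write
\[
\iota(U|W)=-\log P_{U|W}(U|W)
\]
for the random variable whose mean is $H(U|W)$. For a set $D$ of indices, $U_D$
denotes the family $(U_i)_{i\in D}$ together with $D$.

A \emph{sample of density $p$} is a random set $B\subset[k]$ which contains each
element independently with probability $p$. We put $B_i=B\cap[i-1]$. Samples are
independent of messages, states, and inputs. Entropies and the variables $\iota$
are formed for each fixed value of a sample, and averaged over the sample
afterwards.

The following three facts will be used repeatedly.

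\medskip\noindent\textbf{(F1)} If $\Ex2^{-X}\leq1$, then
$\Pr\{X\leq-s\}\leq2^{-s}$ for $s>0$. Hence the negative part of $X$ has mean at
most $2$, and
\[
\Pr\{X\geq s\}\leq(\Ex X+2)/s .
\]
This applies to $X=\iota(U|W)-\iota(U|W,W')$, whose mean is $I(U;W'|W)$. It also
applies to $X=\log|\mathcal U|-\iota(U|W)$ if $U$ takes values in $\mathcal U$.

\medskip\noindent\textbf{(F2)} Let $S_1,\dots,S_k$ be independent and uniform on
$\{0,1\}^{c^2}$. Let $S_i$ be a function of $N_i$, and let $W_1,\dots,W_k$ be
functions of $W$. Then
\[
\sum_i\Pr\{\iota(N_i|W_i)<c^2/2\}\leq 2(H(W)+2k)/c^2 .
\]
Indeed, $\iota(N_i|W_i)\geq\iota(S_i|W_i)$ and $\sum_iI(S_i;W_i)\leq H(W)$, so
(F1) applies.

\medskip\noindent\textbf{(F3)} For a sample $B$ of density $p$, the event $i\in B$
is independent of $B_i$. The chain rule therefore gives
\[
p\sum_i\Ex_BI(Q;U_i|W,U_{B_i})=\Ex_BI(Q;U_B|W)\leq H(Q).
\]

Finally we describe the undecidable problem. Let $\Sigma_0$ be a finite non-empty
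set, and let $\Sigma$ consist of its elements and their formal inverses. Let
$\Sigma^{\leq r}$ be the set of words of length at most $r$, including the empty
word $\emptyset$. The formal inverse of a word $\omega$ is $\omega^{-1}$. A
\emph{system} is a family $(\pi_g)_{g\in\Sigma}$ of permutations of a finite
non-empty set. It is an \emph{action} if $\pi_{g^{-1}}=\pi_g^{-1}$ for all $g$. We
write $v\omega$ for the point reached from $v$ by applying the letters of $\omega$
from left to right. A \emph{test} of radius $r$ is a family $\cA$ of subsets of
$\Sigma^{\leq r}$. The point $v$ \emph{passes} if
\[
\{\omega\in\Sigma^{\leq r}:v\omega=v\}\in\cA .
\]

\section{Main Result}

\begin{theorem}\label{thm}
There is an algorithm which, given a Turing machine and a positive integer
$\kappa$, produces a classical rational channel $\cW$ and a rational number
$R_0\geq1$ such that
\begin{align}
C_{CSI}(\cW)&\geq\kappa R_0&&\text{if the machine halts,}\label{yes}\\
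C_{CSI}(\cW)&\leq R_0&&\text{if it does not halt.}\label{no}
\end{align}
The bound (\ref{yes}) holds with strong secrecy, and (\ref{no}) holds even with
common randomness. The wiretapper's output determines the state. Both bounds
remain true if the states are independent and uniformly distributed, and error
and leakage are evaluated under this distribution.
\end{theorem}

\begin{corollary}\label{cor}
Let $b\geq1$ be a constant. No algorithm computes, for every classical rational
channel $\cW$, a rational number $\hat C$ with
\[
C_{CSI}(\cW)/b-b\;\leq\;\hat C\;\leq\; b\,C_{CSI}(\cW)+b .
\]
In particular there is no such algorithm for classical-quantum channels.
\end{corollary}

Indeed, for $\kappa>3b^2$ we would have $\hat C>2bR_0$ exactly when the machine
halts. The obstacle is not the detection of zero capacity, as the following easy
consequence of known results shows.

\begin{proposition}\label{pos}
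A classical channel has $C_{CSI}(\cW)>0$ if and only if, for every $t\in\Theta$,
the wiretap channel with the fixed state $t$ has positive secrecy capacity. For
rational classical channels this condition is decidable.
\end{proposition}

We first prove Theorem \ref{thm}. The proposition is proved at the end.

\subsection*{The test}

Our starting point is the following result. It combines \cite[Theorems 7.3 and
7.4]{BCLV} with \cite[Theorem 2.31]{BCV}; see also \cite[Proposition 2]{Xiao}. The
tests there are distributions on finitely many challenges. We take the conjunction
of the challenges of positive probability.

\begin{lemma}[\cite{BCLV,BCV}]\label{bclv}
From a Turing machine one can compute $\Sigma_0$, a test $\cA_0$ of some radius
$r_0$, and a rational $\lambda>0$ with the following property. If the machine
halts, there is an action in which every point passes. Otherwise, in every action
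at least a fraction $\lambda$ of the points fail.
\end{lemma}

\begin{lemma}\label{amp}
From a Turing machine and a rational $\varepsilon>0$ one can compute $\Sigma$ and
a test $\cA$ of radius $r\geq1$ with the following property. If the machine halts,
there is an action in which every point passes. Otherwise, in every system at most
a fraction $\varepsilon$ of the points pass.
\end{lemma}

\begin{proof}
In Lemma \ref{bclv} we may assume that $r_0\geq2$ and that every member of $\cA_0$
contains the words $gg^{-1}$, $g\in\Sigma$. Put
$s=\lceil2/(\varepsilon\lambda)\rceil$, $d=s(r_0+1)$, and $r=2d+r_0$. Let $A\in\cA$
if for all $\omega\in\Sigma^{\leq d}$
\[
\omega\omega^{-1}\in A\quad\text{and}\quad
\{\omega'\in\Sigma^{\leq r_0}:\omega\omega'\omega^{-1}\in A\}\in\cA_0 .
\]
If all points of an action pass $\cA_0$, they all pass $\cA$.

Suppose that the machine does not halt, and consider a system on $n$ points. Let
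$P_j$ be the set of all $v$ such that $v\omega$ passes $\cA_0$ for every
$\omega\in\Sigma^{\leq j}$. If $v\omega\omega^{-1}=v$, then
$\omega\omega'\omega^{-1}$ fixes $v$ exactly when $\omega'$ fixes $v\omega$. Hence
the points which pass $\cA$ lie in $P_d$.

If $|P_d|>\varepsilon n$, there is $j\leq d-r_0-1$ with
$|P_j\setminus P_{j+r_0+1}|\leq n/s<\lambda|P_j|$. For $g\in\Sigma_0$, extend the
injection $\pi_g:P_{j+1}\to P_j$ to a permutation of $P_j$. These permutations and
their inverses form an action on $P_j$. It agrees with the given system on
$P_{j+2}$, because $vg^{-1}\in P_{j+1}$ and $vg^{-1}g=v$ for $v\in P_{j+2}$. So all
points of $P_{j+r_0+1}$ pass $\cA_0$ in this action. This contradicts Lemma
\ref{bclv}.
\end{proof}

\subsection*{The channel}

Take the test of Lemma \ref{amp} with $\varepsilon=1/(6\kappa)$. Call the words of
$\Sigma^{\leq r}$ \emph{inner}. We will choose a small power $\eta$ of $\frac12$
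and then a large integer $c$. Put
\begin{gather*}
m=|\Sigma^{\leq r}|,\qquad u=m+1,\qquad\nu=um|\Sigma|,\\
p=\eta^{40},\qquad K=\nu/p^2,\qquad w=umc .
\end{gather*}
Constants in $O(\cdot)$ depend only on $\Sigma$ and $r$. We write $o(X)$ for a
quantity bounded by $X/\sqrt c$ times a constant which depends only on $\Sigma$,
$r$, and $\eta$. All these constants, and the required size of $c$, can be computed
from the proof. None depends on the block length or on the code.

A \emph{symbol} is a polynomial $f$ of degree less than $\nu$ over the field with
$2^c$ elements. A \emph{share} of $f$ is a pair $(z,f(z))$, where the evaluation
point $z$ is uniform and independent of everything else. A \emph{tile} is a map
$\tau$ from $\Sigma^{\leq r+1}$ to the symbols such that
\begin{equation}\label{tile}
\{\omega\text{ inner}:\tau(\omega)=\tau(\emptyset)\}\in\cA .
\end{equation}
If there is no tile, then no member of $\cA$ contains the empty word, so the
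machine does not halt. In that case we output $R_0=1$ and a channel with one input
and one state.

One channel use has, for each $g\in\Sigma$, a \emph{masked bundle} and an
\emph{open bundle}. Each bundle consists of $K$ \emph{slots}. A tile $\tau$ gives
the two bundles, and all their slots, the \emph{labels}
\[
\big(g,(\tau(\omega))_{\omega\text{ inner}}\big)\ \text{ (masked)},\qquad
\big(g,(\tau(\omega g))_{\omega\text{ inner}}\big)\ \text{ (open)}.
\]
Let $\mathcal L$ be the set of labels, so that $\log|\mathcal L|=O(c)$. Let
$\mathcal N=\{0,1\}^{2c^2}$ be the set of \emph{keys}. A function
$F:\mathcal N\times\mathcal L\to\{0,1\}^w$ will be fixed in Lemma \ref{pred}.

\begin{itemize}
\item A state consists of $c^2$ bits for each slot. An input consists of a tile
and of $c^2$ bits for each slot.
\item The key of a masked slot is (state bits, input bits). The key of an open
slot is (input bits, state bits). A slot with key $N$ and label $\ell$ has the
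\emph{pad} $F(N,\ell)$.
\item For each masked bundle the channel draws $u$ shares of $\tau(\omega)$ for
every inner $\omega$. The $um$ values of these shares form the \emph{signal} of
the bundle, an element of $\{0,1\}^w$. The signal of an open bundle is $0$.
\item The receiver obtains the evaluation points of these shares and a sample of
the slots of density $p$. For each sampled slot he obtains the bitwise sum of its
pad and the signal of its bundle.
\item The wiretapper obtains all keys, $u|\Sigma|$ new shares of $\tau(\omega)$
for every inner $\omega\neq\emptyset$, and $u|\Sigma|-1$ new shares of
$\tau(\emptyset)$. These are $\nu-1$ shares in total.
\end{itemize}
This channel is classical and rational, and the keys determine the state.

\subsection*{Proof of (\ref{yes})}

Take an action on $[n]$ in which every point passes. Let $y$ be uniform on the
maps from $[n]$ to the symbols which satisfy $y(v)\neq y(v\omega)$ whenever
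$\omega$ is inner and $v\omega\neq v$. These maps are the proper colourings of a
graph of degree at most $2m$. Hence
\[
H(y)\geq n\log(2^{\nu c}-2m)\geq n(\nu c-1).
\]
In channel use $v$ send $\tau_v(\omega)=y(v\omega^{-1})$. This is a tile because
$v$ passes. The masked bundle $(v,g)$ and the open bundle $(vg,g)$ have the same
label. Pair their slots in a fixed way. As the input bits of each slot, use the
state bits of its partner. Paired slots then have the same key and the same pad,
and the keys depend on the states only.

The receiver learns the signal of $(v,g)$ if both slots of some pair are sampled.
This fails with probability $(1-p^2)^K\leq\exp(-\nu)$. Let $Y'$ consist of the
evaluation points and of the signals learned in this way. The bundles
$(v\omega,g)$, with $\omega$ inner and $g\in\Sigma$, carry $\nu$ shares of $y(v)$.
Thus $Y'$ determines $y(v)$ except with probability
$\nu\exp(-\nu)+\nu^22^{-c}$. Since $\nu\geq24$, Fano's inequality gives
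$H(y|Y')\leq nc/4$ for large $c$.

Let $Z'$ consist of the wiretapper's shares. Then $I(y;Z')\leq n(\nu-1)c$, and so
\[
I(y;Y')-I(y;Z')>nc/2 .
\]
The channel $y\mapsto(Y',Z')$ does not depend on the state sequence. By the wiretap
coding theorem \cite{CK,Csi}, every rate below $I(y;Y')-I(y;Z')$ is achievable on
it with strong secrecy. Therefore $C_{CSI}(\cW)\geq c/2$. This is (\ref{yes}) with
\[
R_0=\frac{c}{2\kappa}=3\varepsilon c ,
\]
and $R_0\geq1$ for large $c$.

\subsection*{Two lemmas for the converse}

The first lemma says that a pad is hard to predict if its key and its label are
both uncertain. This remains true if the prediction may use the label and one other
pad. For a distribution $\varphi$ on $\{0,1\}^w$ and a string $\xi$, put
\[
\adv(\varphi,\xi)=\max\Big\{0,\,1+\frac1w\log\varphi(\xi)\Big\}\in[0,1].
\]

\begin{lemma}\label{pred}
For large $c$ one can compute a function $F$ with the following property. Let $W$
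and $Q$ be random variables and $N,N'$ random keys. Let the labels $\ell,\ell'$ be
functions of $(W,Q)$, and let the distribution $\varphi$ be a function of
$(W,Q,F(N',\ell'))$. Let $\Omega$ be the event
\[
\iota(N|W)\geq4w,\qquad\iota(\ell|W)\geq\eta w,\qquad(N,\ell)\neq(N',\ell').
\]
Then
\[
\Ex\big[\one_\Omega\,\adv(\varphi,F(N,\ell))\big]
\leq\frac7{\eta w}I(Q;N,N'|W)+o(1).
\]
This holds for each value of $W$ separately. It also holds with $N'$, $\ell'$, and
the third condition omitted.
\end{lemma}

\begin{proof}
Put $q=2^w$. Let $s$ be an integer with $\sqrt c\leq s\leq w$, and put
$\alpha=2^{-s/6}$. An \emph{$s$-list map} $\Lambda$ assigns to every string of
$\{0,1\}^w$ a set of at most $2^{w-s}$ such strings. Consider pairs of keys
$(N_j,N_j')$, $j\in[q^3]$, in which the $N_j$ are distinct. Call a label $\ell$
\emph{exceptional} if, for some $\ell'$ and some $s$-list map $\Lambda$, at least
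$\alpha q^3$ indices $j$ satisfy
\begin{equation}\label{arrow}
(N_j,\ell)\neq(N_j',\ell')\quad\text{and}\quad
F(N_j,\ell)\in\Lambda(F(N_j',\ell')).
\end{equation}
We require that for every $s$ and all such pairs there are at most $2^{s/2}$
exceptional labels. This is a finite condition. So $F$ can be found by exhaustive
search, once we know that it exists.

Choose $F$ uniformly at random. Put $a=\lceil\alpha q^3\rceil$ and
$b=\lceil2^{s/2}\rceil$. A violation is witnessed by the pairs of keys and by $b$
labels, each with its $\ell'$, its $\Lambda$, and a set of $a$ indices. For large
$c$ the number of possible witnesses is at most
\[
2^{4c^2q^3}\Big(|\mathcal L|^2\,2^{q^2}\,2^{a(s/6+2)}\Big)^b\leq2^{ab(s/6+4)},
\]
because $ab\geq2^{s/3}q^3$ and $a\geq q^{17/6}$.

A witness defines $ab$ arrows $(N_j,\ell)\to(N_j',\ell')$ with distinct sources
and no loops. A graph of out-degree at most one is $3$-colourable. So we can
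select $ab/3$ arrows such that no selected source is the target of a selected
arrow. Given all other values of $F$, the values at the selected sources are
independent and uniform. Hence the witness is valid with probability at most
$2^{-abs/3}$. The union bound over all witnesses and all $s$ is less than $1$, so
$F$ exists.

Now fix a value of $W$. Let $\tilde P$ be the distribution under which $Q$ and
$(N,N')$ are independent and have their true marginals. Put
\[
X=\one_\Omega\min\{w\,\adv(\varphi,F(N,\ell)),\,\eta w\}.
\]
Let $\sqrt c\leq s\leq\eta w$. A value of $Q$ determines an $s$-list map, which
sends $F(N',\ell')$ to the set of strings with $\varphi\geq2^{s-w}$. Call a fixed
key $N$ \emph{bad} if, for some fixed $N'$, the event that
$\iota(\ell|W)\geq\eta w$ and that (\ref{arrow}) holds for $(N,N')$ has probability
more than $2\alpha$ over $Q$.

There are fewer than $q^3$ bad keys. Otherwise we could average over $q^3$ of
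them, and the average of these probabilities is at most
$\alpha+2^{s/2}2^{-\eta w}\leq2\alpha$. It follows that
\[
\tilde P\{X\geq s\}\leq2\alpha+q^3q^{-4}\leq3\cdot2^{-s/6}.
\]
Summing over $s$ gives $\log\tilde\Ex2^{X/7}=O(\sqrt c)$. For every distribution
$P$ we have $\Ex_P[X/7]\leq D(P\|\tilde P)+\log\tilde\Ex2^{X/7}$. For the true
distribution this reads
\[
\Ex X\leq7I(Q;N,N')+O(\sqrt c).
\]
Since $\one_\Omega\adv\leq X/(\eta w)$, the claim follows. For the last statement
take $(N',\ell')$ constant. The event that $N=N'$ and $\iota(N|W)\geq4w$ then has
probability at most $q^{-4}$.
\end{proof}

The second lemma concerns arbitrary Boolean functions of a sample.

\begin{lemma}\label{bool}
Let $B^1\subset B^2$ be samples of densities $p_1\leq p_2\leq\frac12$, coupled
independently for the different elements. Let $f_1,f_2$ be functions from sets to
$\{0,1\}$, and let $\gamma>0$. Put
\[
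\mu=\Ex f_2(B^2),\qquad
d_j=\Ex f_2(B^2\cup\{j\})-\Ex f_2(B^2\setminus\{j\}),\qquad
\cH=\{j:|d_j|\geq\gamma\}.
\]
Then $|\cH|\leq2\mu/(p_2\gamma^2)$. If $\mu\leq\frac1{16}$ and
$p_1|\cH|\leq\frac12$, then
\[
\Pr\{f_1(B^1)=1,\ B^1\cap\cH=\emptyset\}
=O\Big(\delta+\frac{p_1\mu}{p_2}\Big(\sqrt\mu+\gamma^{2/3}+\frac{p_1}{p_2}\Big)\Big),
\]
where $\delta=\Pr\{f_1(B^1)=1,f_2(B^2)=0\}$.
\end{lemma}

\begin{proof}
Put $f_0(B)=f_1(B)\one\{B\cap\cH=\emptyset\}$ and $\mu_0=\Ex f_0(B^1)$. Expand
$f_0(B^1)$ and $f_2(B^2)$ in products of the standardized indicators of $j\in B^1$
and of $j\in B^2$, respectively. We have $\hat f_2(j)=d_j\sqrt{p_2(1-p_2)}$, so
Parseval's identity bounds $|\cH|$.

Let $L=\sum_{j\notin\cH}d_j(\one\{j\in B^2\}-p_2)$ and
$b=\Ex L^2=\sum_{j\notin\cH}\hat f_2(j)^2$. Then $\Ex L^4\leq3b^2+\gamma^2b$. By
H\"older's inequality, $b=\Ex[f_2L]\leq\mu^{3/4}(\Ex L^4)^{1/4}$. Hence
\[
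b=O(\mu^{3/2}+\gamma^{2/3}\mu).
\]
The two indicators of $j$ have correlation $\varrho\leq\sqrt{p_1/p_2}$, and
\[
\mu_0-\delta\leq\Ex[f_0(B^1)f_2(B^2)]=\sum_A\varrho^{|A|}\hat f_0(A)\hat f_2(A).
\]
The empty set contributes $\mu_0\mu\leq\mu_0/16$. For $j\in\cH$ we have
$|\hat f_0(j)|\leq\mu_0\sqrt{2p_1}$, so these singletons contribute at most
$\mu_0\sqrt{2p_1|\cH|\mu}\leq\mu_0/4$. The other singletons contribute at most
$\varrho\sqrt{\mu_0b}$, and the larger sets at most $\varrho^2\sqrt{\mu_0\mu}$.
Thus $\mu_0=O(\delta+\varrho^2b+\varrho^4\mu)$.
\end{proof}

\subsection*{Proof of (\ref{no}): the pads}

Fix a code of length $n$ with $\log J_n=O(nc)$, and let the states be independent
and uniform. Number the slots of the $n$ channel uses by $[k]$, where
$k=2|\Sigma|Kn$. Thus $p^2k=2|\Sigma|\nu n$. Slot $i$ has state bits $S_i$, key
$N_i$, label $\ell_i$, and pad $\xi_i$. Let $T$ be the sequence of tiles, and put
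\[
E=(N_i)_{i\in[k]},\qquad Q=(M,T),\qquad\text{so that}\quad H(Q)=O(p^2kw).
\]
Let $B$ be the receiver's sample, and let $Y$ and $Z$ be the outputs of the receiver
and of the wiretapper. We construct two auxiliary variables $V$ and $G$.

\paragraph{The labels which the keys almost reveal.}
Put $A_0=\emptyset$. Given sets of bundles $A_0\subset\dots\subset A_l$, let $V_l$
consist of these sets and of the labels of the bundles in $A_l$. Obtain $A_{l+1}$
from $A_l$ by adding every bundle whose label $\ell$ has
$\iota(\ell|E,V_l)<2\eta w$. For some $l\leq\sqrt c$, the expected fraction of
bundles in $A_{l+1}\setminus A_l$ is at most $1/\sqrt c$. Fix this $l$.

Call a bundle and its slots \emph{live} if the bundle is not in $A_l$. Let $V$
consist of $V_l$ and of the pads of all slots which are not live. When a bundle is
added, its label lies in a known list of at most $2^{2\eta w}$ labels. Each set
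costs $O(n)$ bits. Hence
\begin{equation}\label{V}
H(V|E)=O(\eta nc)+o(nc),\qquad H(V)=O(kw).
\end{equation}

\paragraph{Candidates for partners.}
Let $B\subset B^1\subset B^2$ be samples with the densities $p$, $p_1=\eta^{38}$,
and $p_2=\eta^{33}$, coupled independently for the different slots. For each $i$
and each value of $E$, consider the function
\[
f_{2,i}(B^2)=\one\{\iota(N_i|N_{B^2_i})<c^2/2\}
\]
and its mean $\mu_i$ over $B^2$. By (F2), $\sum_i\Ex\mu_i\leq5p_2k$. So the set
$D_0=\{i:\mu_i>\eta^{31}\}$ satisfies
\begin{equation}\label{D0}
\Ex|D_0|\leq5\eta^2k .
\end{equation}
For $i\notin D_0$, let $\cH_i\subset[i-1]$ be the set which Lemma \ref{bool}
associates with $f_{2,i}$ and $\gamma=\eta^8$. Then
\[
|\cH_i|\leq h:=2\eta^{-18}.
\]
For $i\in D_0$, put $\cH_i=\emptyset$. The pairs $(i,j)$ with $j\in\cH_i$ are the
\emph{candidates}. They are determined by $E$, and so is $D_0$.

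We select those candidates which are cheap to describe. Among all conditional
distributions, given $(E,V)$, of a set $G$ of candidates, take one which maximizes
\[
c^{3/2}\,\Ex|G|-H(G|V).
\]
Draw $G$ from it, conditionally independently of everything else given $(E,V)$.
Comparison with the empty set gives
\begin{equation}\label{G1}
H(V,G)\leq O(kw)+c^{3/2}hk=o(kc^2).
\end{equation}
Let $G'$ be any random set of candidates, jointly distributed with our variables.
Comparison with the conditional distribution of $G\cup G'$ gives
\begin{equation}\label{G2}
\Ex|G'\setminus G|\leq c^{-3/2}H(G'|V,G).
\end{equation}

Call $j$ a \emph{twin} of $i$ if $(i,j)\in G$ and $(N_i,\ell_i)=(N_j,\ell_j)$. Put
\[
a_i(B)=\one\{i\text{ live}\}\,
\max\Big\{0,\,1-\frac1w\iota(\xi_i|Q,V,G,\xi_{B_i})\Big\}.
\]
A twin is sampled with probability $p$. The next lemma says that all other ways of
predicting pads together are worth a vanishing fraction of this.

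\begin{lemma}\label{main}
\[
\sum_i\Ex\big[a_i(B)\one\{B\text{ contains no twin of }i\}\big]=O(\eta pk)+o(k).
\]
\end{lemma}

\begin{proof}
We will apply Lemma \ref{pred} to $(N,\ell)=(N_i,\ell_i)$ with various variables
$W_i$, all of them functions of $(E,V,G)$. We have
$\iota(\ell_i|E,V,G)=\iota(\ell_i|E,V_l)$. So the choice of $l$ and (F1) give
\[
\sum_i\Pr\{i\text{ live},\ \iota(\ell_i|W_i)<\eta w\}
\leq k/\sqrt c+k2^{-\eta w}=o(k).
\]
For live slots, the condition on the label in Lemma \ref{pred} may therefore be
ignored.

\medskip\noindent\emph{Step 1: a crude bound.}
Let $D\subset[k]$ be determined by $(E,V,G)$. For each $i$, let $i^*$ be a slot
determined by $G$. It may be absent, and then all terms containing it are omitted.
Let $\varphi_i$ be a distribution determined by
$(Q,V,G,N_D,\xi_{B_i},\xi_{i^*})$. We claim that
\begin{multline}\label{crude}
\sum_i\Ex\big[\adv(\varphi_i,\xi_i)\,
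\one\{i\text{ live},\,(N_i,\ell_i)\neq(N_{i^*},\ell_{i^*})\}\big]\\
=O(\Ex|D|+pk/\eta)+o(k).
\end{multline}
Take $W_i=(V,G,N_D,(N_j,N_{j^*})_{j\in B_i})$. For fixed $B$, all $W_i$ are
functions of one variable, whose entropy is at most $2c^2(\Ex|D|+2|B|)+o(kc^2)$ by
(\ref{G1}). By (F2), the expected number of $i$ with $\iota(N_i|W_i)<4w$ is
$O(\Ex|D|+pk)+o(k)$. By (F3),
\[
\sum_i\Ex_BI(Q;N_i,N_{i^*}|W_i)\leq H(Q)/p=O(pkw).
\]
Lemma \ref{pred} now gives (\ref{crude}).

\medskip\noindent\emph{Step 2: the slots in $D_0$.}
Let $D$ again be determined by $(E,V,G)$. The entropy $H(\xi_B|Q,V,G,D)$ is at
most $w$ times the expected number of live slots in $B$. Expand
$H(\xi_B|Q,V,G,N_D)$ by the chain rule, and apply (\ref{crude}), without $i^*$, to
the conditional distributions which occur. Since $i\in B$ is independent of $B_i$,
this entropy falls short of the same bound by at most $pw$ times the right side of
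(\ref{crude}), on average over $B$. Adding $H(Q)$, we get
\begin{equation}\label{sym}
\Ex_BI(Q,\xi_B;N_D|V,G,D)=O\big(pw\,\Ex|D|+p^2kw/\eta\big)+o(kw).
\end{equation}
Now take $W_i=(V,G,D,N_{D\cap[i-1]})$, and put
\[
D'=\{i\in D:\iota(N_i|W_i)<4w\}.
\]
Apply Lemma \ref{pred} on the event $i\in D$, without $N'$ and with $(Q,\xi_B)$ in
place of $Q$. The information terms add up to the left side of (\ref{sym}). Hence
\begin{equation}\label{layer}
\sum_i\Ex\big[a_i(B)\one\{i\in D\setminus D'\}\big]
=O\big(p\,\Ex|D|/\eta+p^2k/\eta^2\big)+o(k).
\end{equation}

The state sequence is determined by $N_D$ and the state bits outside $D$. By
(\ref{G1}) and (F1),
\begin{align*}
kc^2&\leq H(V,G,D)+\Ex\sum_{i\in D}\iota(N_i|W_i)+c^2(k-\Ex|D|)\\
&\leq2c^2\,\Ex|D\setminus D'|+c^2(k-\Ex|D|)+o(kc^2).
\end{align*}
Thus $\Ex|D'|\leq\frac12\Ex|D|+o(k)$. Moreover $D'$ is again determined by
$(E,V,G)$. Start with $D_0$, and pass from $D$ to $D'$ a total of $2\log(1/p)$
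times. The last set has expected size at most $p^2k+o(k)$, and on it we use
$a_i\leq1$. Summing (\ref{layer}) and using (\ref{D0}), we obtain
\begin{equation}\label{part1}
\sum_i\Ex\big[a_i(B)\one\{i\in D_0\}\big]=O(\eta pk)+o(k).
\end{equation}

\medskip\noindent\emph{Step 3: no candidate is sampled.}
If $B$ misses $\cH_i$, then so does $B^1$ with conditional probability at least
$1-p_1h\geq\frac12$. Take $W_i=(V,G,N_{B^1_i})$, and put
$f_{1,i}(B^1)=\one\{\iota(N_i|W_i)<4w\}$. Then
\begin{multline}\label{split}
\Ex\big[a_i(B)\one\{i\notin D_0,\,B\cap\cH_i=\emptyset\}\big]
\leq2\,\Ex\big[a_i(B)(1-f_{1,i}(B^1))\big]\\
+2\Pr\{i\notin D_0,\,f_{1,i}(B^1)=1,\,B^1\cap\cH_i=\emptyset\}.
\end{multline}
By Lemma \ref{pred} and (F3), the first terms on the right add up to
\[
O\Big(\frac{H(Q)}{\eta wp_1}\Big)+o(k)=O(\eta pk)+o(k).
\]
To the second term apply Lemma \ref{bool}, for each value of $(E,V,G)$ with
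$i\notin D_0$. We have $p_1\mu_i/p_2\leq\eta^{36}$ and
$\sqrt{\mu_i}+\gamma^{2/3}+p_1/p_2=O(\eta^5)$. So this term is
\[
O\big(\eta p+\Pr\{f_{1,i}(B^1)=1,\,f_{2,i}(B^2)=0\}\big).
\]
On the last event, apart from a set of probability $2^{-w}$, (F1) gives
\[
\iota(N_i|N_{B^2_i})-\iota(N_i|V,G,N_{B^2_i})\geq c^2/2-5w .
\]
By (F3) and (\ref{G1}), the means of the left sides add up to at most
$H(V,G)/p_2=o(kc^2)$. By (F1), the probabilities of these events add up to $o(k)$.
Hence the left sides of (\ref{split}) add up to $O(\eta pk)+o(k)$.

\medskip\noindent\emph{Step 4: a candidate is sampled, but no twin.}
Put $\bar a_i=\Ex_Ba_i(B)$ and $\bar a_{ij}=\Ex_Ba_i(B\cup\{j\})$. These are
functions of $(Q,V,G,\xi_{[k]})$. By the union bound, what remains of the sum in
the lemma is at most
\begin{equation}\label{rest}
p\;\Ex\sum_i\sum_{j\in\cH_i}\bar a_{ij}\one\{j\text{ is not a twin of }i\}.
\end{equation}
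We distinguish four kinds of pairs in this sum.

(a) Pairs in $G$. For each $s\leq h$, apply (\ref{crude}) with $D=\emptyset$ and
with $i^*$ equal to the $s$-th slot $j$ such that $(i,j)\in G$. These pairs
contribute $O(hpk/\eta)+o(k)$ to the expectation.

(b) Pairs with $\bar a_i>\sqrt p$. By (\ref{crude}),
$\sum_i\Ex\bar a_i=O(pk/\eta)+o(k)$. By Markov's inequality, the expected number of
these pairs is $O(h\sqrt p\,k/\eta)+o(k)$.

(c) Pairs with $\bar a_{ij}\leq2\sqrt p$. They contribute at most $2h\sqrt p\,k$.

(d) Pairs outside $G$ with $\bar a_i\leq\sqrt p$ and $\bar a_{ij}>2\sqrt p$.
Consider all pairs $(i,j)$, candidates or not, which satisfy these two
inequalities. The inner product of $a_i(B)$ with the standardized indicator of
$j\in B$ equals $(\bar a_{ij}-\bar a_i)\sqrt{p/(1-p)}\geq p$. By Bessel's
inequality there are at most $p^{-2}$ such $j$ for each $i$. Let $G'$ be the set of
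candidates among these pairs. It is a subset of a set of size at most $k/p^2$ which
is determined by $(Q,V,G,\xi_{[k]})$. Hence
\[
H(G'|V,G)\leq H(Q)+kw+k/p^2 ,
\]
and (\ref{G2}) gives $\Ex|G'\setminus G|=o(k)$.

Since $h\sqrt p/\eta=2\eta$, the expression (\ref{rest}) is $O(\eta pk)+o(k)$.
Together with (\ref{part1}) and Step 3, this proves the lemma.
\end{proof}

\paragraph{What the receiver learns.}
If $j$ is a twin of $i$ and both slots are masked, or both are open, then
$S_i=S_j$. Since $j<i$, the state bits of all such $i$ can be recovered from the
other state bits, from $G$, and from $hk$ further bits. By (\ref{G1}), the expected
number of such $i$ is $o(k)$.

Call a twin \emph{proper} if one of the two slots is masked and the other is open.
Their bundles are then a masked bundle $(v,g)$ and an open bundle $(v',g)$ with
equal labels. In this case we call $(v,g,v')$ a \emph{link}, and we call the masked
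bundle $(v,g)$ \emph{linked}.

Let $B_*$ be the set of live slots in $B$ which have no proper twin in $B$. In the
chain rule for $\iota(\xi_B|Q,V,G)$, keep only the terms with $i\in B_*$. Since
$i\in B$ is independent of $B_i$, Lemma \ref{main} gives
\begin{equation}\label{lower}
\Ex_BH(\xi_B|Q,V,G)\geq w\,\Ex|B_*|-O(\eta p^2kw)-o(kw).
\end{equation}
The two error terms are $O(\eta nc)$ and $o(nc)$.

Let $\Psi$ record all twins and, for each channel use, the set in (\ref{tile}).
Then
\begin{equation}\label{Psi}
H(\Psi|G)\leq hk+mn=o(nc).
\end{equation}
Let $\Xi$ consist of $V$, $G$, $\Psi$, the sample $B$, the receiver's evaluation
points, and the signals of all masked bundles which are linked or not live.

Given $\Xi$, the output $Y$ is determined by its values in the slots of $B_*$.
Indeed, for a slot which is not live, $\Xi$ contains both pad and signal. The value
in a slot with a sampled proper twin is the value in that earlier slot plus the
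signal of a linked bundle. Hence $H(Y|\Xi)\leq w\,\Ex|B_*|$.

On the other hand, $Q$ and the evaluation points determine all signals. Therefore
\[
H(Y|M,\Xi)\geq H(Y|Q,\Xi)\geq\Ex_BH(\xi_B|Q,V,G)-H(\Psi|G).
\]
With (\ref{lower}) and (\ref{Psi}) we conclude that
\begin{equation}\label{bob}
I(M;Y)\leq I(M;\Xi)+I(M;Y|\Xi)\leq I(M;\Xi)+O(\eta nc)+o(nc).
\end{equation}

\subsection*{Proof of (\ref{no}): the shares}

We now show that the wiretapper can almost simulate $\Xi$ if the machine does not
halt. Let $\tau_v$ be the tile of channel use $v$. Form a graph on the \emph{cells}
$(v,\omega)\in[n]\times\Sigma^{\leq r+1}$ with two kinds of edges:
\begin{itemize}
\item $(v,\omega)$ is joined to $(v',\omega g)$ for each link $(v,g,v')$ and each
inner $\omega$;
\item $(v,\omega)$ is joined to $(v,\emptyset)$ if $\omega$ is inner and
$\tau_v(\omega)=\tau_v(\emptyset)$.
\end{itemize}
The graph is determined by $\Psi$, and $\tau_v(\omega)$ is the same symbol for all
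cells of a component. A cell is \emph{inner} if its word is inner, and it is a
\emph{root} if its word is empty.

Consider a component with $n_1$ inner cells, of which $n_0$ are roots. Let $n_2$ be
the number of triples $(v,\omega,g)$ such that $(v,\omega)$ is an inner cell of the
component and the masked bundle $(v,g)$ is not linked. From these cells, the
wiretapper and the linked bundles obtain
\[
s_Z=u|\Sigma|n_1-n_0\qquad\text{and}\qquad s_Y=u|\Sigma|n_1-un_2
\]
shares of the common symbol, respectively. Call the component \emph{perfect} if
$s_Z<\nu$ and $s_Z<s_Y$.

\begin{lemma}\label{perfect}
A perfect component has $s_Y=s_Z+1$. If the machine does not halt, there are at
most $\varepsilon n$ perfect components.
\end{lemma}

\begin{proof}
If $n_1\geq m+1$, then $s_Z\geq(m+1)(u|\Sigma|-1)\geq\nu$. So a perfect component
has $n_0\leq n_1\leq m<u$. Then $s_Z<s_Y$ forces $n_2=0$ and $n_0\geq1$. Starting
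at a root and following links, we reach a cell with any prescribed inner word.
Since $n_1\leq m$, the component contains exactly one cell for each inner word. In
particular $n_0=1$ and $s_Y=s_Z+1$.

Suppose that $(v,\omega)$ lies in a perfect component and that $\omega$ has length
less than $r$. For each $g$ there is a link $(v,g,v')$. It is the only link of the
form $(v,g,\cdot)$, because the component has only one cell with the word
$\omega g$. It is the only link of the form $(\cdot,g,v')$, because the component
has only one cell with the word $\omega$. Therefore $\pi_g(v)=v'$ defines a partial
injection, simultaneously for all perfect components. Extend each $\pi_g$ to a
permutation of $[n]$. This gives a system.

The inner cells of a perfect component with root $(v,\emptyset)$ are now the cells
$(v\omega,\omega)$. For inner $\omega$, the equality
$\tau_v(\omega)=\tau_v(\emptyset)$ holds exactly when $(v,\omega)$ lies in this
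component, that is, when $v\omega=v$. By (\ref{tile}), $v$ passes the test. Lemma
\ref{amp} allows at most $\varepsilon n$ such points.
\end{proof}

Assume that the machine does not halt. Let $X$ consist of one additional share for
each perfect component, and of the symbol of each component with $s_Z\geq\nu$.

From $(Z,V,G,\Psi,X)$ one can produce a variable which has the same joint
distribution with $M$ as $\Xi$. For a bundle which is not live, $V$ contains the
label, and new shares are drawn. For the other linked bundles we go through the
components. In each of them we either know the symbol or have at least $s_Y$
independent shares of it. The sample and the remaining evaluation points are drawn
independently.

The variable $X$ adds little information. By Lemma \ref{perfect}, the additional
shares add at most $\varepsilon nc$ bits, since their evaluation points are
independent of everything else. In a component with $s_Z\geq\nu$, the wiretapper's
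shares already determine the symbol, except with probability $\nu^22^{-c}$. So
these symbols add $o(nc)$ bits. Finally $I(M;G|Z,V)=0$, because $Z$ contains $E$.
By (\ref{V}) and (\ref{Psi}),
\begin{align*}
I(M;\Xi)&\leq I(M;Z,V,G,\Psi,X)\\
&\leq I(M;Z)+H(V|E)+H(\Psi|G)+\varepsilon nc+o(nc)\\
&\leq I(M;Z)+\big(\varepsilon+O(\eta)+o(1)\big)nc .
\end{align*}
Combine this with (\ref{bob}). Choose $\eta$ so that the total term $O(\eta)$ is at
most $\varepsilon$, and then $c$ so that the total term $o(1)$ is at most
$\varepsilon$. We obtain
\begin{equation}\label{final}
I(M;Y)-I(M;Z)\leq3\varepsilon nc=nR_0 .
\end{equation}

Now take a code whose error is below $\epsilon\leq\frac12$ and whose leakage is
below $\zeta n\leq n$, either for every state sequence or on average under uniform
states. The states are independent of $M$ and determined by $Z$, so
$I(M;Z)\leq\zeta n$. Since $(E,T)$ determines the inputs and the states, Fano's
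inequality gives
\[
(1-\epsilon)\log J_n-1\leq I(M;Y)\leq I(M;E)+H(T)=O(nc).
\]
This justifies the assumption $\log J_n=O(nc)$ made above. So (\ref{final})
applies, and
\[
(1-\epsilon)\log J_n\leq n(R_0+\zeta)+1 .
\]
With common randomness, condition all these informations on it and apply
(\ref{final}) to each of its values. This proves (\ref{no}) and completes the proof
of Theorem \ref{thm}.\hfill$\square$

\subsection*{Proof of Proposition \ref{pos}}

Constant state sequences show that the condition is necessary. Suppose that it
holds. Ahlswede's theorem \cite{Ahl} says that with CSI and without a secrecy
requirement, the capacity under maximal error is
\[
\min_P\max\big[I(U;Y)-I(U;S)\big].
\]
Here the state $S$ has distribution $P$, and the maximum is over the joint
distribution of the input and an auxiliary variable $U$ given $S$. This number is
positive. Indeed, some state $t$ has $P(t)\geq1/|\Theta|$, and in this state two
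inputs have different output distributions. Let a uniform bit $U$, independent of
$S$, choose between them when $S=t$, and use a fixed input otherwise. Pinsker's
inequality then bounds $I(U;Y)$ from below, uniformly in $P$.

Among the first $n$ channel uses, some state $t$ occurs at least $n/|\Theta|$
times. Use a wiretap code for the state $t$ on the first $\lceil n/|\Theta|\rceil$
of these positions, and a fixed letter elsewhere. Then send $t^n$ with Ahlswede's
code, in a second block of length proportional to $n$. The second block does not
depend on the message, and it tells the receiver how to decode the first. This
achieves a positive secrecy rate.

By \cite{CK}, the secrecy capacity for a fixed state is zero exactly when
$H(Z)-H(Y)$ is a concave function of the input distribution (cf.\ \cite{vD}). Up to
a constant factor, the Hessian of this function has entries which are rational
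functions with rational coefficients. Concavity is therefore a first-order
statement about the real field, and it is decidable by Tarski's theorem
\cite{Tar}.\hfill$\square$

\medskip
In particular, symmetrizability does not force $C_{CSI}=0$, contrary to the last
assertion of the theorem in \cite{BC}. For the binary channel with output
$x\oplus t$ and a constant wiretap output, the transmitter cancels the state and
$C_{CSI}=1$.

\end{document}
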